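# A short proof of the error bounds for the quantization tree algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bally and Pagès bounded the $L^p$-error of their quantization tree algorithm in two settings. The first is the Snell envelope of a Markov chain with Lipschitz transition and rewards. The second is a reflected backward stochastic differential equation with Lipschitz data and a driver independent of $Z$. There, with $n$ time steps and about $N$ optimally placed points in $\mathbb R^d$, the error is $O(n^{1+1/d}N^{-1/d}+n^{-\theta})$. The exponent is $\theta=1/2$ in general, and $\theta=1$ if the diffusion is sampled exactly, the obstacle is semi-convex and the driver has a Lipschitz gradient. We give a short proof of both results, including the time discretization estimate that Bally and Pagès import from a second paper. The main simplification is to measure the consistency error along the discrete solution, where it is a gap in Jensen's inequality. Zador's theorem, heat kernel bounds and estimates on the martingale and reflecting parts of the solution are not used, and ellipticity is not assumed. For an unbounded diffusion coefficient the constants grow with the starting point, and we show that such growth cannot be avoided.

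*Key words:* Snell envelope, optimal stopping, quantization, reflected backward stochastic differential equation, time discretization.

*AMS classification:* Primary 60G40, 65C30; Secondary 60H35, 65C20.

## Introduction

Optimal stopping problems in several dimensions are hard to solve numerically, because dynamic programming calls for a conditional expectation at every date. In 2003, Bally and Pagès [1] proposed to compute these expectations on grids fitted to the laws of the underlying process. Their analysis covers the following nonlinear problem.

Let $B$ be a $q$-dimensional Brownian motion with completed filtration $(\mathcal F_t)$, and let

$$X_t=x+\int_0^t b(X_s)\,ds+\int_0^t\sigma(X_s)\,dB_s,\qquad x\in\mathbb R^d. \tag{1}$$

The reflected backward stochastic differential equation (RBSDE) with obstacle $h$ and driver $f$ is

$$\begin{gathered}Y_t=h(T,X_T)+\int_t^T f(s,X_s,Y_s)\,ds+K_T-K_t-\int_t^T Z_s\,dB_s,\\ Y_t\ge h(t,X_t),\qquad \int_0^T\big(Y_t-h(t,X_t)\big)\,dK_t=0,\end{gathered} \tag{2}$$

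where $K$ is continuous and nondecreasing, and $K_0=0$. Throughout, $b,\sigma,h,f$ are $\gamma$-Lipschitz in each of their arguments. We use (2) only through the next result.

**Theorem** (El Karoui, Kapoudjian, Pardoux, Peng, Quenez [8]). *Equation (2) has a unique square integrable, progressively measurable solution. The process $Y$ is continuous, $\mathbb E\sup_tY_t^2<\infty$, and*

$$Y_t=\operatorname*{ess\,sup}_{\tau\in\mathcal T_t}\ \mathbb E\Big(h(\tau,X_\tau)+\int_t^\tau f(s,X_s,Y_s)\,ds\ \Big|\ \mathcal F_t\Big), \tag{3}$$

*where $\mathcal T_t$ denotes the stopping times with values in $[t,T]$.*

The algorithm replaces $X$ by a Markov chain observed at the dates $t_k=kT/n$, projects this chain on grids with about $N$ points in all, and runs the dynamic programming formula on the grids. Call the output $\widehat U_k$. For uniformly elliptic diffusions with regular coefficients, and for optimal grids of suitable sizes, [1, Theorem 3] states that

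$$\max_{0\le k\le n}\|Y_{t_k}-\widehat U_k\|_p\le Ce^{CT}\Big(\frac{n^{1+1/d}}{N^{1/d}}+\frac{1+|x|}{n^\theta}\Big),\qquad p\ge1. \tag{4}$$

Here $\theta=1/2$, improved to $\theta=1$ for the exactly sampled diffusion with semi-convex $h$ and smooth $f$. This bound rests on an *a priori* estimate for general Markov chains, [1, Theorem 1]. (Numbers refer to the March 2003 manuscript of [1].) We prove both theorems. There are three steps.

– *Propagation of the quantization errors.* This is [1, Theorem 1]. The mechanism is that of Bally and Pagès, and we claim no new idea here. We reduce it to one identity and one scalar recursion, with no loss in the constants.

– *Size of the quantization errors.* In [1] this step uses Zador's theorem and the Gaussian density bounds of Friedman and of Kusuoka and Stroock. Later works such as [9, 16] use instead the non-asymptotic lemma of Pierce [18], as extended in [12]. Only an easy case of that lemma is needed. It follows from the mean value theorem applied to the tangent function.

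– *Time discretization.* This is the hardest step, and [1] quotes it from the companion paper [2]. The direct route to the order $1/n$ is to estimate the quadrature error of $\int f(s,X_s,Y_s)\,ds$ by Itô's formula. That requires moment bounds for $\int|Z_s|^2ds$ and $K_T$. We evaluate the driver along the *discrete* solution instead. Interpolated by conditional expectations, this solution is a martingale between two dates. At each date it is a Lipschitz function of the chain, as the first step already shows. The consistency error is then a gap in Jensen's inequality, and one argument covers both schemes, both rates and every $p\ge1$.

We obtain (4) for all Lipschitz $b$ and bounded Lipschitz $\sigma$, with no ellipticity or further smoothness. For unbounded $\sigma$ we obtain it with an extra factor of at most $1+|x|$. In that case (4) can fail if $C$ is required to be independent of $x$.

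Several ingredients are borrowed. Rounding a stopping time up to the next date is the classical way to compare American and Bermudan options. The use of semi-convexity is taken from [1, 2], and [1] traces it to [7]. Continuous-time interpolation of backward schemes is standard [6, 16], and the conditional expectation of the next grid value appears inside the driver in, for example, [11]. Treating the numerical solution as an approximate solution of the continuous problem is familiar for monotone schemes [3]. The grid of Section 2 is a compander in the sense of Bennett [4].

What we believe to be new is the combination of these ideas in Proposition 1, and in particular the estimate (17). We know [2] only through the accounts in [1, 16], and make no claim about the details of its proofs. We do not treat drivers depending on $Z$, for which see [5, 9, 13], or the sharper quadratic quantization bounds of [16, 17].

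Section 1 deals with Markov chains and Section 2 with the quantization of a random vector. Section 3 contains the time discretization and the proof of (4).

NOTATION:

- $|\cdot|$ is the Euclidean norm, $(\cdot|\cdot)$ the inner product, and $\|\sigma\|^2=\operatorname{Tr}(\sigma\sigma^*)$.
- $[g]$ is the Lipschitz constant of a function $g$, and $\delta_{p,2}$ is the Kronecker symbol.
- The exponent $p\in[1,\infty)$ is fixed, and $\mathbb E_\tau=\mathbb E(\,\cdot\,|\mathcal F_\tau)$.

## 1 Quantizing the Snell envelope of a Lipschitz Markov chain

### 1.1 The exact and the quantized recursions

Let $(\xi_k)_{0\le k\le n}$ be an $\mathbb R^d$-valued Markov chain in $L^p$, relative to a filtration $(\mathcal G_k)$. Assume that its transition $P$ is *$\kappa$-Lipschitz*, that is, $[Pg]\le\kappa[g]$ for every Lipschitz function $g$. Let $h_k$ and $f_k$ satisfy, for constants $[h]$ and $[f]$,

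$$|h_k(y)-h_k(y')|\le[h]\,|y-y'|,\qquad |f_k(y,v)-f_k(y',v')|\le[f]\,\big(|y-y'|+|v-v'|\big).$$

Define

$$u_n=h_n,\qquad u_k=\max(h_k,\,Pg_{k+1}),\qquad\text{where } g_k=u_k+f_k(\cdot,u_k). \tag{5}$$

All these functions are Lipschitz, since

$$1+[g_k]\le(1+[f])(1+[u_k]),\qquad [u_k]\le\max\big([h],\,\kappa[g_{k+1}]\big). \tag{6}$$

The sequence $U_k=u_k(\xi_k)$ is the *$(h,f)$-Snell envelope* of [1]. For every stopping time $\nu$ with values in $\{k,\dots,n\}$,

$$U_k\ge\mathbb E\Big(h_\nu(\xi_\nu)+\sum_{i=k+1}^\nu f_i(\xi_i,U_i)\ \Big|\ \mathcal G_k\Big), \tag{7}$$

with equality for the first $\nu\ge k$ at which $U_\nu=h_\nu(\xi_\nu)$. Indeed, by (5), $U_j+\sum_{i\le j}f_i(\xi_i,U_i)$ is a supermartingale, and it is a martingale from time $k$ up to that first contact (see [14]).

A *quantization* $\widehat\xi_k$ of $\xi_k$ is a Borel function of $\xi_k$ with finitely many values. With $\widehat{\mathbb E}_k=\mathbb E(\,\cdot\,|\widehat\xi_k)$, the quantization tree algorithm computes

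$$\widehat U_n=h_n(\widehat\xi_n),\qquad \widehat U_k=\max\big(h_k(\widehat\xi_k),\,\widehat{\mathbb E}_k\widehat G_{k+1}\big),\qquad\text{where }\widehat G_k=\widehat U_k+f_k(\widehat\xi_k,\widehat U_k). \tag{8}$$

### 1.2 The a priori error bound

**Theorem 1.** *Under the assumptions of Subsection 1.1, set $\varepsilon_i=\|\xi_i-\widehat\xi_i\|_p$ and $g_{n+1}=0$. Then, for $0\le k\le n$,*

$$\|U_k-\widehat U_k\|_p\le\sum_{i=k}^n(1+[f])^{i-k}c_i\,\varepsilon_i,\qquad c_i=[h]+[f]+(2-\delta_{p,2})\,\kappa\,[g_{i+1}].$$

By (6), $(1+[f])^ic_i$ is at most the constant $d_i$ of [1, (27)], so this statement contains [1, Theorem 1].

**Proof.** Put $G_k=g_k(\xi_k)$ and $e_k=\|U_k-\widehat U_k\|_p+[f]\varepsilon_k$. Then $e_n\le c_n\varepsilon_n$ and $\|G_k-\widehat G_k\|_p\le(1+[f])e_k$.

For $k<n$, let $R=Pg_{k+1}(\xi_k)-Pg_{k+1}(\widehat\xi_k)$. The Markov property gives $\widehat{\mathbb E}_kG_{k+1}=Pg_{k+1}(\widehat\xi_k)+\widehat{\mathbb E}_kR$. Hence the continuation values in (5) and (8) differ by

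$$Pg_{k+1}(\xi_k)-\widehat{\mathbb E}_k\widehat G_{k+1}=(I-\widehat{\mathbb E}_k)R+\widehat{\mathbb E}_k\big(G_{k+1}-\widehat G_{k+1}\big).$$

Here $\|R\|_p\le\kappa[g_{k+1}]\varepsilon_k$. The operator $\widehat{\mathbb E}_k$ is a contraction of $L^p$ and an orthogonal projection of $L^2$, so $I-\widehat{\mathbb E}_k$ has norm at most $2-\delta_{p,2}$. The obstacles differ by at most $[h]\varepsilon_k$ in $L^p$, and the maximum is 1-Lipschitz in each argument. Therefore

$$e_k\le c_k\varepsilon_k+(1+[f])\,e_{k+1},$$

and iteration gives the result. ◇

## 2 Optimal quantization: an explicit upper bound

For a random vector $\zeta$ in $\mathbb R^d$ and an integer $\ell\ge1$, let

$$Q_\ell(\zeta)=\inf\big\{\|\operatorname{dist}(\zeta,\Gamma)\|_p:\ \Gamma\subset\mathbb R^d \text{ has at most }\ell\text{ points}\big\}.$$

An *$L^p$-optimal quantization of size $\ell$* is a nearest neighbour projection of $\zeta$ on a minimizing set. Such sets exist when $\zeta\in L^p$ [10].

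**Lemma 1.** *If $\zeta\in L^{2p}$ and $a\in\mathbb R^d$, then $Q_\ell(\zeta)\le2\pi(d+1)\,\|\zeta-a\|_{2p}\,\ell^{-1/d}$.*

**Proof.** The case $\zeta=a$ a.s. is trivial. Otherwise, translate and rescale so that $a=0$ and $\|\zeta\|_{2p}=1$. Let $r=\lfloor\ell^{1/d}\rfloor\ge\ell^{1/d}/2$. The set

$$\Gamma=\{\tan(j\pi/r):\ j\in\mathbb Z,\ |j|<r/2\}$$

has at most $r$ points. Given $y\in\mathbb R$, round $\arctan y$ towards $0$ to a multiple of $\pi/r$. Between these two angles, $\tan'\le1+y^2$. Hence $\operatorname{dist}(y,\Gamma)\le\pi(1+y^2)/r$.

Summing over the coordinates gives $\operatorname{dist}(\zeta,\Gamma^d)\le\pi(d+|\zeta|^2)/r$. The $L^p$-norm of the right side is at most $\pi(d+1)/r$, and $\Gamma^d$ has at most $\ell$ points. ◇

## 3 Application to RBSDEs

### 3.1 The schemes and the main theorem

Let $\Delta=T/n$ and $t_k=k\Delta$. The chain $\xi$ is either the *sampled diffusion* $\xi_k=X_{t_k}$ or the *Euler scheme*

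$$\xi_0=x,\qquad \xi_{k+1}=\xi_k+\Delta\,b(\xi_k)+\sigma(\xi_k)(B_{t_{k+1}}-B_{t_k}).$$

We apply Section 1 with $\mathcal G_k=\mathcal F_{t_k}$, $h_k=h(t_k,\cdot)$ and $f_k=\Delta f(t_k,\cdot,\cdot)$. Thus $[h]=\gamma$ and $[f]=\gamma\Delta$. There are two settings.

- **Lipschitz setting, $\theta=1/2$.** Either chain is allowed, and nothing more is assumed.
- **Semi-convex setting, $\theta=1$.** The chain is the sampled diffusion. For some $\rho\ge0$, each function $f(t,\cdot,\cdot)$ has a $\rho$-Lipschitz gradient, and for each $(t,y)$ there is a vector $v$ such that
$$h(t,y+z)\ge h(t,y)+(v|z)-\rho|z|^2\qquad\text{for all } z\in\mathbb R^d.$$

The condition on $f$ holds for the class $\mathcal C_b^{1,2,2}$ used in [1]. Set

$$w=1\ \text{ if $\sigma$ is bounded},\qquad w=1+|x|\ \text{ otherwise}.$$

From now on, $C$ denotes constants that depend only on $p,d,q,\gamma,\rho$, on the values of $b,\sigma,h,f$ at the origin, and on $\sup\|\sigma\|$ when it is finite. They do not depend on $n,N,x,T$. We write $\alpha\lesssim\beta$ for $\alpha\le Ce^{CT}\beta$. This notation absorbs positive powers of $T$.

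**Theorem 2.** *Consider either setting. Let $N\ge n+1$ and $\widehat\xi_0=x$. For $1\le k\le n$, let $\widehat\xi_k$ be an $L^p$-optimal quantization of $\xi_k$ of size*

$$N_k=\Big\lceil\frac{t_k^{\,\lambda}\,N}{t_1^{\,\lambda}+\dots+t_n^{\,\lambda}}\Big\rceil,\qquad \lambda=\frac d{2(d+1)}.$$

*Then*

$$\max_{0\le k\le n}\|Y_{t_k}-\widehat U_k\|_p\le Ce^{CT}\Big(w\,\frac{n^{1+1/d}}{N^{1/d}}+\frac{1+|x|+w^{2\theta}}{n^\theta}\Big). \tag{9}$$

*In particular, (4) holds whenever $\sigma$ is bounded.*

### 3.2 Elementary bounds on the schemes

Introduce the random variables

$$M=\max_k|\xi_k-X_{t_k}|,\qquad S=1+\sup_{t\le T}|X_t|+M,\qquad \Sigma=\sup_{t\le T}\|\sigma(X_t)\|\vee\max_k\|\sigma(\xi_k)\|.$$

We use the textbook moment bound and strong Euler error bound for Lipschitz coefficients [15, Chapter 7]:

$$\Big\|\sup_{t\le T}|X_t|\Big\|_{2p}\lesssim1+|x|,\qquad \|M\|_{2p}\lesssim\frac{1+|x|}{\sqrt n}. \tag{10}$$

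They give $\|S\|_{2p}\lesssim1+|x|$ and $\|\Sigma\|_{2p}\lesssim w$. For the sampled diffusion, $M=0$.

**Lemma 2.** *The following hold for both chains.*

*(a) The transition is $\kappa$-Lipschitz with $\kappa=e^{(\gamma+\gamma^2/2)\Delta}$, and $[u_k]\lesssim1$.*

*(b) The variables $F_k=f(t_k,\xi_k,U_k)$ satisfy $|F_k|\lesssim\mathbb E_{t_k}S$.*

*(c) There are points $a_k\in\mathbb R^d$ such that $\|\xi_k-a_k\|_{2p}\lesssim w\sqrt{t_k}$.*

**Proof.** (a) Run one step from $y$ and from $y'$ with the same Brownian motion. For the diffusion, Itô's formula and Gronwall's lemma bound the mean square distance by $\kappa^2|y-y'|^2$. For the Euler scheme, expanding the square gives the factor $(1+\gamma\Delta)^2+\gamma^2\Delta\le\kappa^2$. So $[Pg]\le\kappa[g]$ in both cases. Induction in (6) yields

$$1+[u_k]\le(1+\gamma)\big(\kappa(1+\gamma\Delta)\big)^{n-k}\lesssim1.$$

(b) Let $S'=\max_k\big(|h(t_k,\xi_k)|+|f(t_k,\xi_k,0)|\big)\lesssim S$. By (5),

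$$|U_k|\le\max\Big(\mathbb E_{t_k}S',\ \mathbb E_{t_k}\big((1+\gamma\Delta)|U_{k+1}|+\Delta S'\big)\Big).$$

By induction, $|U_k|\le(1+(\gamma+1)\Delta)^{n-k}\,\mathbb E_{t_k}S'$. Finally, $|F_k|\le\mathbb E_{t_k}S'+\gamma|U_k|$.

(c) For the diffusion, take $a_k=a(t_k)$, where $a'=b(a)$ and $a(0)=x$. The Burkholder–Davis–Gundy (BDG) inequality gives

$$\|X_t-a(t)\|_{2p}\le\gamma\int_0^t\|X_s-a(s)\|_{2p}\,ds+C\sqrt t\,\|\Sigma\|_{2p},$$

and Gronwall's lemma concludes. For the Euler scheme, take $a_0=x$ and $a_{k+1}=a_k+\Delta b(a_k)$. The same argument applies, with the integral replaced by $\Delta\sum_{j<k}\|\xi_j-a_j\|_{2p}$. ◇

### 3.3 Time discretization

The extra regularity of the semi-convex setting is used only in the following two inequalities. For any point $(t,y)$ and any centred random vector $z$,

$$h(t,y)-\mathbb E\,h(t,y+z)\le C\,\mathbb E|z|^{2\theta}, \tag{11}$$

$$\big|f(t,y)-\mathbb E f(t,y+z)\big|\le C\,\mathbb E|z|^{2\theta}. \tag{12}$$

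In (12), $y$ and $z$ belong to $\mathbb R^d\times\mathbb R$. For $\theta=1/2$, both follow from the Lipschitz property. For $\theta=1$, they follow from semi-convexity and Taylor's formula, because the linear terms have mean zero. We shall apply them to conditional laws.

**Proposition 1.** *In either setting, let $\Xi=\Delta S+M+(\Delta\Sigma^2)^\theta$. Then $|Y_{t_k}-U_k|\lesssim\mathbb E_{t_k}\Xi$ a.s. for every $k$. Consequently,*

$$\max_{0\le k\le n}\|Y_{t_k}-U_k\|_p\lesssim\frac{1+|x|+w^{2\theta}}{n^\theta}. \tag{13}$$

**Proof.** For $t\in[0,T]$, let $\bar t$ be the first date $t_k\ge t$. Write $\bar\xi_t,\bar U_t,\bar F_t$ for the corresponding $\xi_k,U_k,F_k$. We compare $Y$ with

$$V_t=\mathbb E_t\bar U_t,$$

which equals $U_k$ at time $t_k$. Conditional expectations indexed by $t$ are taken in versions that are continuous on each interval $(t_{k-1},t_k]$.

If $\tau\in\mathcal T_t$, then $\bar\tau$ is a stopping time with values in the dates $t_k\ge\bar t$. So (7) gives

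$$V_t\ge\mathbb E_t\Big(h(\bar\tau,\bar\xi_\tau)+\int_{\bar t}^{\bar\tau}\bar F_s\,ds\Big), \tag{14}$$

with equality for some $\tau^*\in\mathcal T_t$ that takes its values among these dates.

*Step 1: the errors within one time step.* For $\tau\in\mathcal T_0$, let $m_\tau=\int_\tau^{\bar\tau}\sigma(X_s)\,dB_s$. Then

$$(\bar\tau-\tau)+|\bar\xi_\tau-X_\tau-m_\tau|\lesssim\Xi,\qquad \mathbb E_\tau m_\tau=0,\qquad \mathbb E_\tau|m_\tau|^{2\theta}\lesssim\mathbb E_\tau\Xi. \tag{15}$$

The first bound holds because $\bar\xi_\tau-X_\tau-m_\tau=(\bar\xi_\tau-X_{\bar\tau})+\int_\tau^{\bar\tau}b(X_s)\,ds$. The last is the conditional BDG inequality, since $\int_\tau^{\bar\tau}\|\sigma(X_s)\|^2ds\le\Delta\Sigma^2$.

For the obstacle, (15) gives $|h(\bar\tau,\bar\xi_\tau)-h(\tau,X_\tau+m_\tau)|\lesssim\Xi$. Applying (11) to $z=m_\tau$, conditionally on $\mathcal F_\tau$, we obtain the one-sided bound

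$$h(\tau,X_\tau)-\mathbb E_\tau h(\bar\tau,\bar\xi_\tau)\lesssim\mathbb E_\tau\Xi. \tag{16}$$

For the driver, fix $s$, with $\bar s=t_k$, and put $W=u_k(X_s+m_s)$. Since $[u_k]\lesssim1$,

$$|W-u_k(X_s)|\lesssim|m_s|,\qquad |W-\bar U_s|\lesssim\Xi.$$

The vector $z=(m_s,\,W-\mathbb E_sW)$ is centred given $\mathcal F_s$. By the first of these two bounds, $|z|\lesssim|m_s|+\mathbb E_s|m_s|$, so $\mathbb E_s|z|^{2\theta}\lesssim\mathbb E_s\Xi$. Thus (12) gives

$$\big|f(s,X_s,\mathbb E_sW)-\mathbb E_sf(s,X_s+m_s,W)\big|\lesssim\mathbb E_s\Xi.$$

By the second bound and (15), we have $|\mathbb E_sW-V_s|\lesssim\mathbb E_s\Xi$ and $|f(s,X_s+m_s,W)-\bar F_s|\lesssim\Xi$. Hence

$$\big|f(s,X_s,V_s)-\mathbb E_s\bar F_s\big|\lesssim\mathbb E_s\Xi. \tag{17}$$

*Step 2: comparison of the two stopping problems.* For $\tau\in\mathcal T_t$, the integrals in (3) and (14) differ by

$$I(\tau)=\int_t^\tau\big(f(s,X_s,Y_s)-\bar F_s\big)\,ds+(\bar t-t)\bar F_t-(\bar\tau-\tau)\bar F_\tau .$$

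Apply $\mathbb E_t$. Lemma 2(b) gives $|\bar F_t|\lesssim\mathbb E_{\bar t}S$ and $|\bar F_\tau|\lesssim\mathbb E_{\bar\tau}S$, so the last two terms contribute $\lesssim\Delta\,\mathbb E_tS$ in absolute value. In the integral we may replace $\bar F_s$ by $\mathbb E_s\bar F_s$, because $\{s<\tau\}\in\mathcal F_s$. By (17), there is a constant $A\lesssim1$ such that

$$|\mathbb E_tI(\tau)|\le A\,\mathbb E_t\Xi+\gamma\,\mathbb E_t\int_t^T|Y_s-V_s|\,ds .$$

Now (3) and (14) give

$$Y_t-V_t\le\operatorname*{ess\,sup}_{\tau\in\mathcal T_t}\mathbb E_t\big(h(\tau,X_\tau)-h(\bar\tau,\bar\xi_\tau)+I(\tau)\big),\qquad V_t-Y_t\le\mathbb E_t\big(\gamma M-I(\tau^*)\big).$$

The second inequality uses the fact that rounding does not move $\tau^*$. With (16), and a larger $A\lesssim1$, we get

$$|Y_t-V_t|\le A\,\mathbb E_t\Xi+\gamma\,\mathbb E_t\int_t^T|Y_s-V_s|\,ds .$$

Let $D\in\mathcal F_{t_k}$. On $[t_k,T]$, the bounded function $\psi(t)=\mathbb E(\mathbf 1_D|Y_t-V_t|)$ satisfies $\psi(t)\le A\,\mathbb E(\mathbf 1_D\Xi)+\gamma\int_t^T\psi(s)\,ds$. Gronwall's lemma gives $\psi(t_k)\le Ae^{\gamma T}\mathbb E(\mathbf 1_D\Xi)$. As $D$ is arbitrary, $|Y_{t_k}-U_k|\le Ae^{\gamma T}\mathbb E_{t_k}\Xi$.

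To obtain (13), take $L^p$-norms and use (10), recalling that $M=0$ when $\theta=1$. ◇

### 3.4 Proof of Theorem 2

Since $t_1^{\,\lambda}+\dots+t_n^{\,\lambda}\le nT^\lambda$ and $\lambda\le d/2$,

$$N_k\ge\frac Nn\Big(\frac kn\Big)^{d/2},\qquad 1\le k\le n. \tag{18}$$

Lemma 1 and Lemma 2(c) then give

$$\varepsilon_k\lesssim w\sqrt{t_k}\,N_k^{-1/d}\le w\sqrt T\,(n/N)^{1/d},$$

while $\varepsilon_0=0$. By Lemma 2(a) and (6), the weights in Theorem 1 satisfy $(1+\gamma\Delta)^{i-k}c_i\lesssim1$. Hence $\|U_k-\widehat U_k\|_p\lesssim w\,n\,(n/N)^{1/d}$. Adding (13) proves (9). ◇

### 3.5 Concluding remarks

- *Relation to the hypotheses of [1].* The proof of [1, Theorem 3] uses a Gaussian upper bound on the transition density, [1, (52)]. If the constants in that bound do not depend on $x$, then $\mathbb E|X_t-x|^2/t$ is bounded uniformly in $x$ and $t$. Letting $t\to0$ shows that $\sigma$ is bounded, and (9) is then exactly (4). If the constants may depend on $x$, then (9) gives (4) in that sense as well.

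- *The factor $w$ cannot be dropped.* Take $d=q=1$, $b(y)=y/2$, $\sigma(y)=\sqrt{1+y^2}$, $f=0$ and $h(t,y)=y$. Then $Y_T=X_T=\sinh(\operatorname{arsinh}x+B_T)$, so $Y_T/x\to e^{B_T}$ in $L^p$ as $x\to\infty$. For $N=n+1$ we have $N_n\le2$, because $\sum_j(j/n)^\lambda\ge(n+1)/2$. Thus $\widehat U_n$ takes at most two values, and for every $n$,
$$\liminf_{x\to\infty}\frac1x\,\|Y_T-\widehat U_n\|_p\ge Q_2(e^{B_T})>0 .$$
With $C$ independent of $x$, (4) would bound this lower limit by $Ce^{CT}n^{-\theta}$. That is impossible for large $n$.

- *The exact value function.* Display (53) of [1] is printed with $u_k(\widehat\xi_k)$ in place of $\widehat U_k$. The bound (9) holds for that variable too, since $\|U_k-u_k(\widehat\xi_k)\|_p\lesssim\varepsilon_k$.

- *The Euler scheme.* The manuscript of [1] treats this case by adding a term of order $n^{-1/2}$ to each of the $n$ quantization errors, and the sum of these terms does not tend to $0$. Lemma 1 applies to the Euler scheme directly, so they do not arise here.

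- *Other grids.* The sizes $N_k$ enter only through (18), and optimality only through Lemma 1. So (9) also holds for the equal sizes $N_k=\lceil N/n\rceil$, and for nearest neighbour projections on the product grids of Section 2, centred at $a_k$ and scaled by $\|\xi_k-a_k\|_{2p}$.

## References

[1] Bally V., Pagès G. (2003) A quantization algorithm for solving multi-dimensional discrete-time optimal stopping problems, *Bernoulli*, **9**, 1003–1049.

[2] Bally V., Pagès G. (2003) Error analysis of the optimal quantization algorithm for obstacle problems, *Stochastic Process. Appl.*, **106**, 1–40.

[3] Barles G., Jakobsen E.R. (2002) On the convergence rate of approximation schemes for Hamilton–Jacobi–Bellman equations, *M2AN Math. Model. Numer. Anal.*, **36**, 33–54.

[4] Bennett W.R. (1948) Spectra of quantized signals, *Bell System Tech. J.*, **27**, 446–472.

[5] Bouchard B., Chassagneux J.-F. (2008) Discrete-time approximation for continuously and discretely reflected BSDEs, *Stochastic Process. Appl.*, **118**, 2269–2293.

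[6] Bouchard B., Touzi N. (2004) Discrete-time approximation and Monte-Carlo simulation of backward stochastic differential equations, *Stochastic Process. Appl.*, **111**, 175–206.

[7] Carverhill A.P., Webber N. (1990) American options: theory and numerical analysis, in *Options: Recent Advances in Theory and Practice*, Manchester University Press.

[8] El Karoui N., Kapoudjian C., Pardoux É., Peng S., Quenez M.C. (1997) Reflected solutions of backward SDE's, and related obstacle problems for PDE's, *Ann. Probab.*, **25**, 702–737.

[9] El Nmeir R., Pagès G. (2021) Quantization-based approximation of reflected BSDEs with extended upper bounds for recursive quantization, arXiv:2105.07684.

[10] Graf S., Luschgy H. (2000) *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics 1730, Springer.

[11] Jia G., Luo P., Zhu M. (2026) A note on convergence rate for reflected BSDEs with quadratic generators by penalization method, arXiv:2605.25719.

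[12] Luschgy H., Pagès G. (2008) Functional quantization rate and mean regularity of processes with an application to Lévy processes, *Ann. Appl. Probab.*, **18**, 427–469.

[13] Ma J., Zhang J. (2005) Representations and regularities for solutions to BSDEs with reflections, *Stochastic Process. Appl.*, **115**, 539–569.

[14] Neveu J. (1972) *Martingales à temps discret*, Masson.

[15] Pagès G. (2018) *Numerical Probability: An Introduction with Applications to Finance*, Universitext, Springer.

[16] Pagès G., Sagna A. (2018) Improved error bounds for quantization based numerical schemes for BSDE and nonlinear filtering, *Stochastic Process. Appl.*, **128**, 847–883; arXiv:1510.01048.

[17] Pagès G., Wilbertz B. (2012) Optimal Delaunay and Voronoi quantization schemes for pricing American style options, in *Numerical Methods in Finance*, Springer.

[18] Pierce J.N. (1970) Asymptotic quantizing error for unbounded random variables, *IEEE Trans. Inform. Theory*, **16**, 81–83.
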